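# Near-Linear Matroid Intersection via a Layered Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matroid intersection asks for a largest set that is independent in two matroids on a common ground set of $n$ elements. Let $r$ be its size. Blikstad and Tu (2024) showed that a $(1-\varepsilon)$-approximation can be found with $O(n\log n/\varepsilon+r\log^3 n/\varepsilon^5)$ independence queries. We give a short, self-contained proof that uses only the elementary properties of span. It runs the greedy algorithm repeatedly on $O(1/\varepsilon)$ layers, and it yields two stronger results:

- a deterministic $(1-\varepsilon)$-approximation with $O(n/\varepsilon^2)$ queries;
- an always-correct randomized $(1-\varepsilon)$-approximation with $O(n/\varepsilon+r\log n/\varepsilon^5)$ queries in expectation.

## 1 Introduction

**Matroid Intersection.** Let $\mathcal M_1=(V,\mathcal I_1)$ and $\mathcal M_2=(V,\mathcal I_2)$ be matroids on $n\ge2$ elements. We seek a large set in $\mathcal I_1\cap\mathcal I_2$, and write $r$ for the largest possible size. Bipartite matching is the best-known special case. Throughout, $\varepsilon\in(0,1)$.

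**Oracle Model.** An algorithm sees the matroids through *independence queries*, each of which asks whether a given set belongs to $\mathcal I_1$, or to $\mathcal I_2$. The first near-linear approximation scheme in this model is the main theorem of Blikstad and Tu.

**Theorem 1.1** ([BT25, Theorem 1.2])**.** *With $O\big(\frac{n\log n}{\varepsilon}+\frac{r\log^3n}{\varepsilon^5}\big)$ independence queries, a randomized algorithm can find, with high probability, a common independent set of size at least $(1-\varepsilon)r$.*

Their proof has two halves. The first is an auction that keeps a price and two weights for every element, together with a maximum-weight basis of each matroid. The second is the sparsification framework of Quanrud [Qua24], adapted to additive errors. That framework combines a sampling lemma with a multiplicative-weights theorem applied to the dual linear program. We simplify both halves.

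**A Layered Greedy Algorithm.** A maximal common independent set $G$ satisfies $r\le2|G|$, because every element is spanned by $G$ in one of the two matroids. The factor $2$ appears because $G$ is counted once for each matroid.

Suppose instead that the solution is split into $k$ layers, and that for each $t$ every element is spanned either by layers $1,\dots,t$ in $\mathcal M_1$ or by layers $t,\dots,k$ in $\mathcal M_2$. Then only layer $t$ is counted twice, and the smallest layer has at most $r/k$ elements. This condition just says that layer $t$ cannot be extended. So we extend each layer greedily, discard some elements to restore independence, and repeat. Maximality itself supplies the certificate, and the analysis needs no weight splitting, optimal bases or circuit exchanges.

**Our Results.** On its own, this algorithm gives the following theorem. It strengthens the additive guarantee $r-\varepsilon n$ of [BT25, Theorem 1.1].

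**Theorem 1.2.** *A deterministic algorithm finds a common independent set of size at least $(1-\varepsilon)r$ with $O(n/\varepsilon^2)$ independence queries.*

To lower the coefficient of $n$ to $1/\varepsilon$, we run the algorithm on random samples. Each element is sampled with probability $1/k^2$ at first. When a certificate misses it, its probability rises to $1/k$, and the next time to $1$. No element is missed more than twice, so the pigeonhole principle takes the place of multiplicative weights and linear programming.

**Theorem 1.3.** *A randomized algorithm always finds a common independent set of size at least $(1-\varepsilon)r$, and makes $O\big(\frac n\varepsilon+\frac{r\log n}{\varepsilon^5}\big)$ independence queries in expectation.*

Theorem 1.1 follows by restarting runs that take too long. Blikstad and Tu also give parallel exact algorithms. Those are separate results, and we do not reprove them.

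**Related Work.** Auctions for matroid intersection go back to [FZ95, SI95]. The version in [BT25] updates prices in batches, as Assadi, Liu and Tarjan [ALT21] did for bipartite matching.

The work closest to ours is by Huang and Kobayashi [HK26]. Drawing on [ALT21] and on Fleiner's generalization of stable matching [Fle03], they obtain a deterministic auction with $O(n\log r/\varepsilon^2)$ independence queries. Terao [Ter26] extends it to weights. These papers use fundamental circuits, binary search, the gross-substitutes property of optimal bases, and weight splitting. Their bounds do not imply Theorem 1.1 without a sparsification step: for $r=\sqrt n$ and $\varepsilon=n^{-0.1}$ they are about $n^{1.2}$, against $n^{1.1}$.

Our layers can be read as the price levels of such an auction. Labelling only the current solution, extending it in $\mathcal M_1$ and pruning it in $\mathcal M_2$ are all features of [HK26]. The monotonicity of the spans of the upper levels appears in [Ter26, Lemma 10], and taking the certificate at the smallest level comes from [BT25]. What we add is to process one whole layer at a time and to derive everything from its maximality.

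Sampling, solving and reweighting the violated constraints is Clarkson's method [Cla95]. Assadi [Ass24] applied it to matching and Quanrud [Qua24] to matroids, and counting certificates by their spanning sets is from [Qua24]. Assadi, Karpov and Zhang [AKZ19] used a large reweighting factor to save iterations in linear programming. Our observation is that a linear-query solver lets the probabilities start only two steps below $1$.

## 2 Preliminaries

We abbreviate $X\cup\{e\}$ to $X+e$ and $X\setminus\{e\}$ to $X-e$. Given sets $X_1,\dots,X_k$, called *layers*, we write $X$ for their union and $X_{\le t}$ for $X_1\cup\dots\cup X_t$. The sets $X_{<t}$, $X_{\ge t}$ and $X_{>t}$ are defined likewise.

**Matroid.** The *rank* of a set is the largest size of an independent subset. Its *span* is $\operatorname{span}(X)=\{e\in V:\operatorname{rank}(X+e)=\operatorname{rank}(X)\}$. We use three textbook properties (see [Oxl11, Chapter 1]).

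- $X\subseteq\operatorname{span}(X)$, and $X\subseteq\operatorname{span}(Y)$ implies $\operatorname{span}(X)\subseteq\operatorname{span}(Y)$.
- If $X$ is independent, then $e\notin\operatorname{span}(X)$ exactly when $e\notin X$ and $X+e$ is independent. One query decides this.
- If $X$ is independent and $X\subseteq\operatorname{span}(Y)$, then $|X|\le|Y|$.

**Covers.** Write $\operatorname{span}_i$ for span in $\mathcal M_i$. A pair $(C_1,C_2)$ *covers* the elements of $\operatorname{span}_1(C_1)\cup\operatorname{span}_2(C_2)$. Applying the third property in each matroid gives the only duality we need.

**Fact 2.1.** *A pair $(C_1,C_2)$ covers at most $|C_1|+|C_2|$ elements of any common independent set.*

## 3 The Layered Greedy Algorithm

The algorithm works inside a set $U\subseteq V$, while $r$ always denotes the optimum on all of $V$. It keeps a common independent set $S$ in layers $S_1,\dots,S_k$. Each round first *grows* the layers from first to last, and then *prunes* them from last to first.

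> **Algorithm 1: Layered greedy**
>
> **Input:** a set $U\subseteq V$ and an integer $k\ge1$.
>
> 1. $S_1,\dots,S_k\gets\emptyset$.
> 2. **repeat** $k^2$ times:
> 3. &emsp; **for** $t=1,\dots,k$: &emsp; *(grow)*
> 4. &emsp;&emsp; $B_t\gets S_t$.
> 5. &emsp;&emsp; **for** $e\in U$: **if** $(B_{\le t},\,B_t\cup S_{>t})$ does not cover $e$, add $e$ to $B_t$.
> 6. &emsp; **for** $t=k,\dots,1$: &emsp; *(prune)*
> 7. &emsp;&emsp; $S_t\gets\emptyset$.
> 8. &emsp;&emsp; **for** $e\in B_t$: **if** $e\notin\operatorname{span}_2(S_{\ge t})$, add $e$ to $S_t$.
> 9. Choose $t$ minimizing $|S_t|$, and **return** $S$ and $(C_1,C_2)=(B_{\le t},S_{\ge t})$.

Within a round, write $S_t$ for the layers at the start, $B_t$ for the grown layers, and $S'_t$ for the pruned layers. Pruning is the greedy algorithm in $\mathcal M_2$, so $S'\in\mathcal I_2$ and $B_{\ge t}\subseteq\operatorname{span}_2(S'_{\ge t})$. In particular, every round starts with $S\in\mathcal I_2$. Line 5 builds $B_t\cup S_{>t}$ from $S_{\ge t}$ by adding elements outside its current $\mathcal M_2$-span. Hence, for every $t$,

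$$B_t\cup S_{>t}\in\mathcal I_2\qquad\text{and}\qquad S_{\ge t}\subseteq B_t\cup S_{>t}\subseteq\operatorname{span}_2(S'_{\ge t}).\tag{1}$$

When Line 5 finishes, $(B_{\le t},B_t\cup S_{>t})$ covers $U$. So by (1), for every $t$,

$$(B_{\le t},S'_{\ge t})\text{ covers }U.\tag{2}$$

When the algorithm grows a layer, its test in $\mathcal M_1$ ignores the later layers. The cover from the previous round shows that this is safe.

**Claim 3.1.** *In every round the layers $B_t$ are disjoint and $B\in\mathcal I_1$. Moreover, $|B|$ never increases from one round to the next.*

*Proof.* We use induction on the round. List $B_1,\dots,B_k$ in turn, starting each layer with $S_t$ and continuing in order of insertion. For the first assertion, it suffices to show that no entry is spanned in $\mathcal M_1$ by the earlier entries. Line 5 ensures this for the entries that it adds, and in the first round there are no others.

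In a later round, let $A_1,\dots,A_k$ be the grown layers of the previous round, so that $S_t\subseteq A_t$. An element added to $B_t$ lies outside $\operatorname{span}_2(S_{\ge t})$. By (2) for the previous round, it lies in $\operatorname{span}_1(A_{\le t})$. Therefore

$$B_{\le t}\subseteq\operatorname{span}_1(A_{\le t})\quad\text{for every }t.$$

Now take an entry $s\in S_t$. The earlier entries lie in $B_{<t}\cup(S_t-s)$, so they are spanned by $A_{<t}\cup(A_t-s)$. This set does not span $s$, since by induction $A$ is independent and its layers are disjoint. This proves the first assertion. Finally, $B\in\mathcal I_1$ and $B\subseteq\operatorname{span}_1(A)$ give $|B|\le|A|$. ∎

**Lemma 3.2.** *Algorithm 1 returns $S\in\mathcal I_1\cap\mathcal I_2$ and a pair $(C_1,C_2)\in\mathcal I_1\times\mathcal I_2$ that covers $U$ and satisfies $|C_1|+|C_2|\le|S|+2r/k$.*

*Proof.* In every round $S'\subseteq B\in\mathcal I_1$ and $S'\in\mathcal I_2$, so $|S'|\le r$. Together with (2), this proves everything except the size bound.

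By (1),

$$|S'_{\ge t}|\ \ge\ |B_t\cup S_{>t}|\ =\ |S_{\ge t}|+|B_t\setminus S_t|.$$

Since $|S_{\ge t}|$ never exceeds $r$, Line 5 makes at most $r$ additions to each layer over the entire run. The gaps $|B|-|S|$ of the $k^2$ rounds thus sum to at most $kr$.

The case $t=1$ of the same inequality shows that $|S|$ never decreases. By Claim 3.1, the gaps therefore never increase, and the last one is at most $r/k$.

In the last round, the layer chosen on Line 9 has $|S'_t|\le r/k$. The sets $C_1=B_{\le t}$ and $C_2=S'_{\ge t}$ lie in $B$ and intersect in $S'_t$, so

$$|C_1|+|C_2|\le|B|+|S'_t|\le|S|+2r/k\le|S'|+2r/k.$$

The set $S'$ is the one returned. ∎

**Running Time.** Most tests on Line 5 can be skipped, because their answers are already known.

**Lemma 3.3.** *Algorithm 1 can be implemented with at most $4k^2|U|$ independence queries.*

*Proof.* By (1) and Claim 3.1, every span that we test is the span of an independent set, so each test takes at most one query. On Line 5, test $\mathcal M_2$ first.

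- If $e\in\operatorname{span}_2(B_t\cup S_{>t})$, then by (1) we have $e\in\operatorname{span}_2(S_{\ge t})$ at the start of every later round. We never try $e$ in layer $t$ again. This case costs at most $k$ queries per element in total.
- Otherwise we test $\mathcal M_1$. Afterwards $e\in\operatorname{span}_1(B_{\le t})$, whether or not $e$ was added, so we skip $e$ in the remaining layers of this round. This case costs at most two queries per element per round.

Pruning costs at most one query per element per round. The total is at most $(k+3k^2)|U|$. ∎

No searching is needed to schedule these tests: keep each element in a bucket for the first layer in which it may still be tried.

### 3.1 A Deterministic Linear-Query Algorithm

*Proof of Theorem 1.2.* Run Algorithm 1 with $U=V$ and $k=\lceil2/\varepsilon\rceil$. Fact 2.1 and Lemma 3.2 give $r\le|C_1|+|C_2|\le|S|+\varepsilon r$. Lemma 3.3 gives the query bound. ∎

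### 3.2 Saving a Factor of $1/\varepsilon$ by Sampling

On a sample of $n/k^2$ elements, Algorithm 1 makes $O(n)$ queries. Checking its cover against all of $V$ costs about the same. We alternate these two steps, and sample the uncovered elements more heavily afterwards.

> **Algorithm 2: Layered greedy on samples**
>
> 1. $k\gets\lceil3/\varepsilon\rceil$, and $p(e)\gets1/k^2$ for all $e\in V$.
> 2. **repeat** for $2k$ phases:
> 3. &emsp; Form $U$ by taking each $e\in V$ independently with probability $p(e)$.
> 4. &emsp; Run Algorithm 1 on $(U,k)$ to get $S$ and $(C_1,C_2)$.
> 5. &emsp; $W\gets$ the elements of $V$ that $(C_1,C_2)$ does not cover.
> 6. &emsp; $p(e)\gets k\cdot p(e)$ for all $e\in W$.
> 7. **return** the largest $S$ found.

By Lemma 3.2, $W$ is disjoint from $U$. An element with $p(e)=1$ is always sampled, so it is never in $W$. Hence $p(e)$ stays in $\{1/k^2,1/k,1\}$, and *each element belongs to $W$ in at most two phases*.

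The next lemma keeps the samples small. Write $p(X)=\sum_{e\in X}p(e)$.

**Lemma 3.4.** *Fix the history before a phase, and let $p$ be the probabilities at its start. Then $\mathbb E[p(W)]\le2r\ln(2n+1)$.*

*Proof.* The set $W$ is determined by $(C_1,C_2)$, and $|C_1|+|C_2|\le2r$ by Lemma 3.2. Such a pair is a choice of at most $2r$ elements from two copies of $V$. So $W$ has at most $(2n+1)^{2r}$ possible values. For each possible value $X$,

$$\Pr[W=X]\le\Pr[U\cap X=\emptyset]=\prod_{e\in X}(1-p(e))\le\exp(-p(X)).$$

Multiplying by $\exp(p(X))$ and summing over $X$ gives $\mathbb E[\exp(p(W))]\le(2n+1)^{2r}$. Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.3.* Let $S^*$ be a common independent set of size $r$. Over the $2k$ phases, the sizes $|S^*\cap W|$ sum to at most $2r$. Some phase therefore has $|S^*\cap W|\le r/k$. In that phase, Fact 2.1 and Lemma 3.2 give

$$r-r/k\ \le\ |S^*\setminus W|\ \le\ |C_1|+|C_2|\ \le\ |S|+2r/k.$$

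Thus $|S|\ge(1-\varepsilon)r$, whatever the random choices.

A phase increases $p(V)$ by at most $k\cdot p(W)$. By Lemma 3.4, every phase has

$$\mathbb E|U|=\mathbb E[p(V)]\le n/k^2+4k^2r\ln(2n+1).$$

A phase makes at most $4k^2|U|$ queries on Line 4. It makes at most $2n$ on Line 5, since $C_i\in\mathcal I_i$. The expected total over the $2k$ phases is at most

$$12kn+32k^5r\ln(2n+1),\tag{3}$$

which is $O(n/\varepsilon+r\log n/\varepsilon^5)$. ∎

*Proof of Theorem 1.1.* Find a maximal common independent set $G$ greedily, with at most $2n$ queries. The pair $(G,G)$ covers $V$, so $r\le2|G|\le2r$. Let $Q$ be the bound (3) with $2|G|$ in place of $r$.

Run Algorithm 2, and abandon the run if it would exceed $2Q$ queries. By Markov's inequality, it finishes with probability at least $1/2$. For any constant $c>0$, one of $\lceil c\log_2n\rceil$ independent runs finishes with probability at least $1-n^{-c}$. Return its output, or $G$ if no run finishes. In the worst case this takes

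$$O\Big(\frac{n\log n}{\varepsilon}+\frac{r\log^2n}{\varepsilon^5}\Big)$$

queries, which is within the claimed bound. ∎
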